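# Dynamic Ameso Optimization: a Horizon-Free Constant for Problems with Setup Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how the Ameso constant, the additive error allowed in the discrete midpoint inequality, behaves under dynamic programming. The known rules let it grow linearly with the horizon. For stochastic inventory problems with setup costs, we show that it stays bounded when the constraints on the stocks have the form $x_i\le x_j$, and we find its exact worst-case value for every such network. The value is $nK$ for $n$ items with a joint setup cost $K$, and $n^2K$ for serial and assembly systems with a setup cost $K$ at each of $n$ stages. This extends Scarf's $K$-convexity theorem to several dimensions. Further, we show that these are essentially the only linear constraints on stocks that admit such a bound. Finally, we apply the results to the choice of initial stock and to repeated shipping.

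**Keywords:** Discrete Optimization, Dynamic Programming, $K$-convexity, Setup Costs

## 1. Introduction

In this paper we ask whether the constant of an Ameso optimization problem accumulates over time. Chen, Kanavetas and Katehakis [1] relax discrete midpoint convexity by an additive constant $C$. They prove that constants add when functions are added, and that minimizing over some of the variables does not increase the constant. Dynamic programming is built from these two operations, so after $T$ periods their rules give a constant of order $TC$. This is of little use, since the recursive procedure of [1] saves work only when the constant is small.

For a single item with setup cost $K$ the answer is contained in Scarf's theorem [13]: the value function is $K$-convex, hence Ameso($K$), for every horizon. Clark and Scarf [2] extended this to serial systems in which only the most upstream stage pays a setup cost. With setup costs at several stages their decomposition fails, and they turned to approximations [3]. For several items with a joint setup cost, Gallego and Sethi [4] defined $K$-convexity in $\mathbb R^n$ and derived its basic properties, while the structural results on optimal policies need additional assumptions, cf. [6], [7].

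The distance from a convex function has been studied for single-item models in [9]. Recent work gives multiplicative guarantees for simple policies, cf. [5], and periodic convexity for separable convex integer programs [8]. To our knowledge, no horizon-free bound on the nonconvexity of the value function was known for general convex costs with a joint setup cost, or with setup costs at several stages.

We prove such a bound for every network of constraints $x_i\le x_j$, with no independence or stationarity assumption on the demand, and we show that it is attained for every network. The proof shows that the prices of the problem *without* setup costs support the value function *with* setup costs, up to a bounded error. For distribution systems and for storage limits, on the other hand, the constant can grow linearly.

Section 2 defines the dynamic problem, and Section 2.1 constructs the prices. Section 2.2 treats one item with a general ordering cost. Section 2.3 determines the exact constant in several dimensions, and Section 2.4 deals with other constraints. Section 3 contains the applications and Section 4 the conclusions.

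## 2. The Dynamic Ameso($C$) Optimization Problem

We first recall the notions of [1]. Rounding is coordinatewise.

**Definition 1.** A set $D\subseteq\mathbb Z^n$ is an **Ameso set** if it contains $\lceil\frac{x+y}2\rceil$ and $\lfloor\frac{x+y}2\rfloor$ whenever it contains $x$ and $y$. For such a set and a function $f$ bounded below, $(D,f)$ is an **Ameso($C$) pair** if
$$f(x)+f(y)+C\ \ge\ f\big(\lceil\tfrac{x+y}2\rceil\big)+f\big(\lfloor\tfrac{x+y}2\rfloor\big)\qquad\text{for all }x,y\in D.\tag{1}$$

**Definition 2.** A **dynamic problem** on a set $D\subseteq\mathbb Z^n$ consists of

- a finite tree of depth $T$ with root $r$, in which $v^-$ denotes the parent of $v$;
- weights $p_v>0$ with $p_r=1$, such that the weights of the children of $v$ sum to at most $p_v$;
- convex functions $h_{i,v}:\mathbb Z\to\mathbb R$ and ordering costs $c_v:\mathbb Z^n_+\to[0,\infty)$.

A **plan from $x$** is a family of points $u(v)\in D$ with $u(r)=x$ and $\Delta u(v):=u(v)-u(v^-)\ge0$. Put
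$$H(u)=\sum_v\sum_{i=1}^n h_{i,v}(u_i(v)),\qquad S(u)=\sum_{v\ne r}p_v\,c_v(\Delta u(v)).$$
We assume that $H\ge0$ on plans, and that for each $x$ and $\beta$ only finitely many plans from $x$ have $H\le\beta$. The **value function** $V(x)$ is the minimum of $H+S$ over plans from $x$. The minimum of $H$ alone is denoted by $V^0(x)$.

A node is a history of demands and other information, and $p_v$ is its discounted probability. The variable $u_i(v)$ is the initial echelon stock of item $i$ plus everything ordered so far. Unit prices and expected holding and backorder costs are included in $H$.

**Notation.** We write $I=\{1,\dots,n\}$, $\mathbf 1_A$ for the indicator vector of $A\subseteq I$, and $\mathbf 1=\mathbf 1_I$. Given $K_1,\dots,K_n\ge0$, let $K(A)=\sum_{i\in A}K_i$. The condition on the weights gives
$$\sum_{v\in\mathcal N}p_v\le1\quad\text{if no path from the root meets }\mathcal N\text{ twice.}\tag{2}$$

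**Definition 3.** The $c_v$ are **setup costs**, with parameters $K_1,\dots,K_n$, if
$$c_v(q')\le c_v(q)+K(\{i:q'_i>q_i\})\qquad\text{for all }v\text{ and all }q,q'\in\mathbb Z_+^n.\tag{3}$$

**Definition 4.** Let $E$ be the arc set of an acyclic directed graph on $I$, where $(i,j)\in E$ means that $j$ supplies $i$. Its **Ameso cone** is the Ameso set
$$D_E=\{x\in\mathbb Z^n: x_i\le x_j\text{ for all }(i,j)\in E\}.$$
A numbering of the items is *admissible* if $i<j$ for every arc $(i,j)$. For such a numbering, let $Q_j$ be the connected component of $j$ in the undirected graph that $E$ induces on $\{1,\dots,j\}$. Maximizing over admissible numberings, put
$$B=\max\sum_{j=1}^nK(Q_j),\qquad C^*=2B-K(I).$$

**Example 1:** Let $\kappa$ be a nondecreasing subadditive set function with $\kappa(\emptyset)=0$. Then $c_v(q)=\kappa(\{i:q_i>0\})$ satisfies (3) with $K_i=\kappa(\{i\})$. This covers individual setup costs, a joint setup cost, and their sums.

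**Example 2:** In joint replenishment $E=\emptyset$. Hence $Q_j=\{j\}$ and $C^*=K(I)$. For a joint setup cost $K$ this is $nK$.

**Example 3:** In a serial system $x_1\le\dots\le x_n$ we have $Q_j=\{1,\dots,j\}$, so
$$C^*=\sum_{i=1}^n\big(2(n-i)+1\big)K_i.$$
This is $K_n$ in the case of [2], and $n^2K$ when all $K_i=K$. In an assembly system, where every item except the end product supplies exactly one item, every admissible numbering has $Q_j=\{1,\dots,j\}$. Equal setup costs again give $n^2K$.

The first property is the bound obtained by the methods of [1].

**Property 1.** *If $D$ is an Ameso set and the $c_v$ are setup costs, then $(D,V)$ is an Ameso($TK(I)$) pair.*

**Proof.** Let $X,Y$ be optimal plans from $x,y$. Then $U=\lceil\frac{X+Y}2\rceil$ and $U'=\lfloor\frac{X+Y}2\rfloor$ are plans, and $H(U)+H(U')\le H(X)+H(Y)$ by convexity. Since $\Delta U+\Delta U'=\Delta X+\Delta Y$, at most one of $\Delta U_i(v)>\Delta X_i(v)$ and $\Delta U'_i(v)>\Delta Y_i(v)$ holds. Now use (3) and $\sum_{v\neq r}p_v\le T$. $\square$

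The second property is used to build examples. By a **requirement** we mean one of the following conditions on a plan:

- item $i$ is *frozen* at $v$, that is, $\Delta u_i(v)=0$;
- $u_i(v)$ lies in a given interval of integers;
- a given inequality $g\cdot x\le d$, with integer coefficients and valid on $D$, is tight at $u(v)$.

**Property 2.** *Fix a weighted tree, ordering costs, nonnegative convex functions $h_{i,v}$ (possibly zero), and finitely many requirements. Fix finitely many starting points, from each of which a finite, nonzero number of plans meet the requirements. Then there is a dynamic problem with the same tree and ordering costs whose value at each of these points is the least cost of a plan meeting the requirements.*

**Proof.** Add the requirement that all variables are at most some number so large that none of the plans in question is excluded. The violations of the three kinds of requirement are measured by $\Delta u_i(v)$, by the distance to the interval, and by $d-g\cdot u(v)$. These functions are separable and convex, and on plans they take nonnegative integer values. Add $M$ times their sum to $H$. The upper bound gives the finiteness assumption of Definition 2, and for large $M$ no optimal plan violates a requirement. $\square$

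### 2.1. Relation Between the Dynamic Problem and Convexity

Let $D=D_E$, and index the variables by pairs $a=(i,v)$. Every constraint on a plan has the form $u_a\le u_b$: it is either $u_i(v^-)\le u_i(v)$, or $u_i(v)\le u_j(v)$ with $(i,j)\in E$. Let $\mathcal A$ be the set of these pairs $(a,b)$, and call $u_b-u_a$ the *slack* of $(a,b)$. A *real plan* is a real solution of these constraints.

A point $z\in\mathbb R^n$ is **generic** if its coordinates are distinct and $z_i<z_j$ for all $(i,j)\in E$. Since $E$ is acyclic, every real solution of the inequalities defining $D_E$ is a limit of generic points.

The next property combines Lagrange duality with rounding at a common threshold, a standard device of discrete convex analysis, cf. [10].

**Property 3.** *Let $z$ be generic. There are a real plan $u^*$ from $z$, a price vector $s\in\mathbb R^n$, a constant $\gamma$, multipliers $\mu_{ab}\ge0$, and convex functions $\rho_a\ge0$ such that*
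$$H(u)=\gamma+s\cdot u(r)+R(u),\qquad R(u):=\sum_a\rho_a(u_a)+\sum_{(a,b)\in\mathcal A}\mu_{ab}(u_b-u_a),\tag{4}$$
*and the following hold.*

(a) *If $u^*_a<u^*_b$, then $\mu_{ab}=0$.*

(b) *$\rho_a(\lfloor u_a^*+\theta\rfloor)=0$ for all $a$ and all $\theta\in[0,1)$.*

(c) *$V^0(m)=\gamma+s\cdot m$ whenever $m=\lfloor z+\theta\mathbf 1\rfloor$ with $\theta\in[0,1)$.*

**Proof.** Extend each $h_{i,v}$ to $\mathbb R$ by linear interpolation. If $u$ is a real plan, then $\lfloor u+\theta\rfloor$ is a plan and $H(u)=\int_0^1H(\lfloor u+\theta\rfloor)\,d\theta$. Thus a real plan from $z$ with $H\le\beta$ is within distance one, in every coordinate, of one of finitely many plans. Hence $H$ attains its minimum over real plans from $z$, say at $u^*$.

A finite convex function minimized under affine constraints has Lagrange multipliers [12, Theorems 28.2 and 28.3]. So there are $s$ and $\mu\ge0$ satisfying (a) such that $u^*$ is an unconstrained minimizer of
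$$H(u)-s\cdot u(r)-\sum\mu_{ab}(u_b-u_a).$$
This function is separable, so it equals $\gamma+\sum_a\rho_a(u_a)$ with $\rho_a\ge0=\rho_a(u^*_a)$. This gives (4).

If $u_a^*$ is not an integer, then $\rho_a$ is affine and nonnegative on $[\lfloor u_a^*\rfloor,\lceil u_a^*\rceil]$ and vanishes at an interior point. It therefore vanishes on the whole interval, which proves (b). Finally, $R\ge0$ on plans and $R(\lfloor u^*+\theta\rfloor)=0$, which proves (c). $\square$

### 2.2. Properties of the one-dimensional Dynamic Problem

For one item no condition like (3) is needed. For a function $f$ on an interval of integers, let $\operatorname{gap}(f)$ be the supremum of $f(m)-\ell(m)$, where $\ell$ is the chord of $f$ between two points $x<y$ and $x\le m\le y$. The gap is subadditive and vanishes for convex functions. Part (a) below is a discrete form of a known bound for approximately midpoint convex functions, cf. [11]. Part (b) is an instance of the Shapley–Folkman argument, cf. [14].

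**Lemma 1.** (a) *Inequality (1) implies $\operatorname{gap}(f)\le C$. Conversely, $\operatorname{gap}(f)\le C$ implies (1) with constant $2C$.*

(b) *If $f(x)=\min_{q\ge0}\{c(q)+G(x+q)\}$, then $\operatorname{gap}(f)\le\max\{\operatorname{gap}(c),\operatorname{gap}(G)\}$.*

**Proof.** (a) Let $e=f-\ell$ attain its maximum on $[x,y]$ at $m$, and suppose by symmetry that $x$ is the nearer endpoint. Then $2e(m)\le e(x)+e(2m-x)+C\le e(m)+C$. For the converse, compare $f$ with its chord at the two rounded midpoints.

(b) Let $m=(1-\lambda)x+\lambda y$ be an integer, with $0\le\lambda\le1$. Let $q_0,q_1$ be optimal for $x,y$, and put $u_0=x+q_0$ and $u_1=y+q_1$. Let $\bar c$ and $\bar G$ be the corresponding chords of $c$ and $G$, taken constant if the endpoints coincide.

The line $u-q=m$ meets the rectangle with opposite corners $(q_0,u_0)$ and $(q_1,u_1)$ in a segment. This segment contains $(1-\lambda)(q_0,u_0)+\lambda(q_1,u_1)$, where $\bar c(q)+\bar G(u)=(1-\lambda)f(x)+\lambda f(y)$. At one end of the segment this affine function is no larger. There $q\in\{q_0,q_1\}$ or $u\in\{u_0,u_1\}$. So both $q$ and $u$ are integers, one chord is exact, and the other is too low by at most the corresponding gap. $\square$

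**Theorem 1.** *Let $D=\mathbb Z$ and $\operatorname{gap}(c_v)\le C$ for all $v$, which holds if every $(\mathbb Z_+,c_v)$ is an Ameso($C$) pair. Then $(\mathbb Z,V)$ is an Ameso($2C$) pair.*

**Proof.** We have $V=V_r$, where
$$V_v(x)=h_{1,v}(x)+\sum_{w:\,w^-=v}\ \min_{q\ge0}\{p_wc_w(q)+V_w(x+q)\}.$$
By Lemma 1(b) and induction from the leaves, $\operatorname{gap}(V_v)\le\sum_{w^-=v}p_wC\le p_vC$. Apply Lemma 1(a). $\square$

### 2.3. Properties of the multi-dimensional Dynamic Problem

In this section $D=D_E$ and the $c_v$ are setup costs. Fix a generic $z$ with the data of Property 3, and number the items so that $z_1<\dots<z_n$. This numbering is admissible. Fix $\theta\in[0,1)$ and put
$$m=\lfloor z+\theta\mathbf 1\rfloor,\qquad w=\lfloor u^*+\theta\rfloor.$$
Then $m_1\le\dots\le m_n$, and $w_a$ minimizes $\rho_a$. If $(a,b)\in\mathcal A$, and $a,b$ belong to items $i,k$ respectively, the definition of $Q_j$ gives
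$$k\in Q_j\ \Rightarrow\ i\in Q_j,\qquad\qquad i\in Q_j\ \Rightarrow\ k\in Q_j\ \text{ or }\ k>j.\tag{5}$$

We now move the starting point of an arbitrary plan to $m$, one coordinate at a time, without increasing $R$. The plan may change in every period, but an extra setup is paid only when $u^*$ passes the level $z_j$.

**Lemma 2.** *Let $X$ be a plan with $X_j(r)<m_j$ and $X_k(r)\ge m_k$ for all $k>j$. There is a plan $X'$, whose starting point is $X(r)$ with the $j$-th coordinate replaced by $m_j$, such that*
$$R(X')\le R(X),\qquad S(X')\le S(X)+K(Q_j)-K_j.$$

**Proof.** Let $\Sigma=\{(i,v):i\in Q_j,\ u^*_i(v)\ge z_j\}$. Put $X'_a=\max\{X_a,m_j\}$ for $a\in\Sigma$, and $X'_a=X_a$ otherwise. The only root variable in $\Sigma$ is $(j,r)$, so the starting point is as stated. Consider a constraint $(a,b)\in\mathcal A$.

1. If both or neither of $a,b$ lie in $\Sigma$, then $0\le X'_b-X'_a\le X_b-X_a$.
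2. Suppose only $a$ lies in $\Sigma$. Since $u_b^*\ge u^*_a\ge z_j$, the item $k$ of $b$ is not in $Q_j$, and so $k>j$ by (5). Hence $X_b\ge X_k(r)\ge m_k\ge m_j$, and again $0\le X'_b-X'_a\le X_b-X_a$.
3. Suppose only $b$ lies in $\Sigma$. The constraint remains satisfied. The item of $a$ is in $Q_j$ by (5), so $u_a^*<z_j\le u^*_b$ and $\mu_{ab}=0$.

Thus $X'$ is a plan, and no slack with a positive multiplier has increased. If $X_a$ was changed, then $X_a<X'_a=m_j\le w_a$, so $\rho_a(X'_a)\le\rho_a(X_a)$ by convexity. Therefore $R(X')\le R(X)$.

The order $\Delta X_i(v)$ is itself a slack. It can increase only in case 3, that is, when $(i,v)\in\Sigma$ and $(i,v^-)\notin\Sigma$. This never happens for $i=j$ or for $i\notin Q_j$. For any other item it happens at most once on each path, because $u^*_i$ is nondecreasing along paths. The bound on $S(X')$ follows from (2) and (3). $\square$

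**Lemma 3.** *Let $X$ be a plan with $X_j(r)>m_j$ and $X_i(r)\le m_i$ for all $i<j$. There is a plan $X'$, whose starting point is $X(r)$ with the $j$-th coordinate replaced by $m_j$, such that*
$$R(X')\le R(X),\qquad S(X')\le S(X)+K(Q_j).$$

**Proof.** Let $\Sigma=\{(i,v):i\in Q_j,\ u^*_i(v)\le z_j\}$. Put $X'_a=\min\{X_a,m_j\}$ for $a\in\Sigma$, and $X'_a=X_a$ otherwise. Since $X_i(r)\le m_i\le m_j$ for $i<j$, the starting point is as stated. Consider $(a,b)\in\mathcal A$. By (5), $b\in\Sigma$ implies $a\in\Sigma$, so there are two cases.

1. If both or neither of $a,b$ lie in $\Sigma$, then $0\le X'_b-X'_a\le X_b-X_a$.
2. Suppose only $a$ lies in $\Sigma$. The constraint remains satisfied. Let $k$ be the item of $b$. If $k\in Q_j$, then $u_b^*>z_j$ by the definition of $\Sigma$. Otherwise $k>j$ and $u^*_b\ge z_k>z_j$. In both situations $u_a^*<u_b^*$, so $\mu_{ab}=0$.

If $X_a$ was changed, then $w_a\le m_j=X'_a<X_a$. Hence $X'$ is a plan with $R(X')\le R(X)$. An order can increase only when $(i,v^-)\in\Sigma$ and $(i,v)\notin\Sigma$. This requires $i\in Q_j$, and for each such item it happens at most once on each path. Apply (2) and (3). $\square$

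**Theorem 2.** *With the above notation, every $x\in D_E$ satisfies*
$$V(x)\ \ge\ V(m)+s\cdot(x-m)-\sum_{j:\,x_j>m_j}K(Q_j)-\sum_{j:\,x_j<m_j}\big(K(Q_j)-K_j\big).\tag{6}$$
*The vector $s$ and the sets $Q_j$ do not depend on $\theta$ or on $x$.*

**Proof.** Let $X$ be an optimal plan from $x$. For $j=n,\dots,1$, apply Lemma 2 whenever $x_j<m_j$. Then for $j=1,\dots,n$, apply Lemma 3 whenever $x_j>m_j$. In this order the hypotheses of the lemmas hold at every step. We obtain a plan $U$ from $m$ with $R(U)\le R(X)$, and $S(U)-S(X)$ is at most the total of the two sums in (6). By (4), $H(U)\le H(X)-s\cdot(x-m)$. Since $V(m)\le H(U)+S(U)$, the inequality follows. $\square$

Every $m\in D_E$ is covered by Theorem 2: take $\theta=\frac12$ and a generic $z$ close to $m$.

**Corollary 1.** (a) *There is a convex function $G$ with $V\le G\le V+B$ on $D_E$.*

(b) *Let $E=\emptyset$, $x\le y$ and $0\le\lambda\le1$. If $m=\lambda x+(1-\lambda)y$ is an integer point, then*
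$$V(m)\le\lambda V(x)+(1-\lambda)\big[V(y)+K(\{j:y_j>x_j\})\big].$$

**Proof.** For (a), choose a price vector $s_m$ for each $m$ and put $G(x)=\sup_m\{V(m)+s_m\cdot(x-m)\}$. For (b), average (6) at $x$ and at $y$ with weights $\lambda$ and $1-\lambda$, using $Q_j=\{j\}$. $\square$

For $n=1$, part (b) is Scarf's $K$-convexity. In general it says that $V$ satisfies the inequality of Gallego and Sethi [4] once the joint setup cost is charged to each item separately. We now come to the main result.

**Theorem 3.** *For every dynamic problem on $D_E$ with setup costs, $(D_E,V)$ is an Ameso($C^*$) pair, whatever the horizon.*

**Proof.** We have $V\ge0$. Let $x,y\in D_E$, $m^+=\lceil\frac{x+y}2\rceil$ and $m^-=\lfloor\frac{x+y}2\rfloor$. Choose a generic $z$ with $\|z-\frac{x+y}2\|_\infty<\frac14$. Then
$$m^+=\lfloor z+\tfrac34\mathbf 1\rfloor,\qquad m^-=\lfloor z+\tfrac14\mathbf 1\rfloor.$$
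Apply (6) to $(x,m^+)$ and to $(y,m^-)$, with the same $s$, and add. Since $x-m^+=-(y-m^-)$, the linear terms cancel, and each $j$ contributes either nothing or $2K(Q_j)-K_j\ge0$ to the error. The total is at most $2B-K(I)=C^*$. $\square$

The constant cannot be lowered for any network or any of the setup costs of Example 1.

**Theorem 4.** *For every acyclic $E$ and every $\kappa$ as in Example 1, there are a deterministic dynamic problem on $D_E$ with $T\le3n^2$ and a point $m$ such that*
$$V(m)-V(m+\mathbf 1)=B,\qquad V(m)-V(m-\mathbf 1)=B-K(I).$$
*In particular, $(D_E,V)$ is not an Ameso($C$) pair for any $C<C^*$.*

**Proof.** Take a numbering that attains $B$, and let $m_j=3j$. The tree is a path. We use Property 2 with $h=0$ and the starting points $m+\varepsilon\mathbf 1$, $\varepsilon\in\{-1,0,1\}$.

There are phases $j=1,\dots,n$, each of three rounds. In the first two rounds the items of $Q_j\setminus\{j\}$ receive one period each, in decreasing order. In the third round all items of $Q_j$ do so. In the period of an item, all other items are frozen. At the ends of the three rounds we require, respectively:

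1. $u_i=3j-1$ for $i\in Q_j\setminus\{j\}$;
2. $u_i=u_k$ for every arc $(i,k)$ inside $Q_j$;
3. $u_i=3j+1$ for $i\in Q_j$.

At the start of phase $j$, the items $i<j$ are at levels at most $3j-2$, and each item $k\ge j$ is at $3k+\varepsilon$. Since $Q_j$ is connected, round 2 brings all its items to $3j+\varepsilon$. So the requirements determine the plan. This plan is feasible: when an item is raised, each of its suppliers is either in $Q_j$ and already at least at the new level, or is an item $k>j$ at a level of at least $3j+2$.

Round 1 always costs $K(Q_j)-K_j$. Round 2 costs $K(Q_j)-K_j$, except that it is free when $\varepsilon=-1$. Round 3 costs $K(Q_j)$, except that it is free when $\varepsilon=1$. Summing over $j$ gives the two equalities, whose right sides add up to $C^*$. $\square$

**Remark 1.** The proof of Theorem 3 applies to every subtree, with the weights rescaled. So the conditional cost-to-go of every period satisfies (1) with the same $C^*$, and this constant can be used in the recursive procedure of [1]. The inequality also passes to finite pointwise limits of value functions.

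**Remark 2.** A lead time replaces $u_i(v)\le u_j(v)$ by $u_i(v)\le u_j(v')$, where $v'$ is the ancestor of $v$ a fixed number of periods earlier, or the root. The constraints still have the form $u_a\le u_b$, and (5) still holds. Hence Theorems 2 and 3 hold with lead times for systems that start with nothing in transit.

### 2.4. Properties of Domains Other Than Ameso Cones

A constraint on the stocks held between stages is unaffected when one more unit passes through every stage. We therefore consider polyhedra $P$ with $P+\mathbb R\mathbf 1=P$. Replacing $P$ by $kP$ amounts to measuring in a finer unit.

**Theorem 5.** *Let $P\subseteq\mathbb R^n$ be a full-dimensional rational polyhedron with $P+\mathbb R\mathbf 1=P$, and let $c_v(q)=K(\{i:q_i>0\})$. There is an integer $k_0\ge1$ such that the following holds for $D=kP\cap\mathbb Z^n$ whenever $k$ is a positive multiple of $k_0$.*

(a) *If $P$ is a translate of a cone $\{x:x_i\le x_j,\ (i,j)\in E\}$, then every value function on $D$ satisfies (1) with constant $C^*$.*

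(b) *Otherwise there are points $m,m\pm\delta\in D$ such that, for every $T$, some deterministic problem with horizon $T$ has*
$$2V(m)-V(m+\delta)-V(m-\delta)\ \ge\ \lfloor T/3\rfloor\min_iK_i.$$

**Proof.** In (a), $E$ is acyclic because $P$ is full-dimensional. For a suitable $k_0$ the set $D$ is an integer translate of $D_E$, and Theorem 3 applies.

For (b) we use Property 2 with $h=0$ and the starting points $m+\varepsilon\delta$, $\varepsilon\in\{-1,0,1\}$. We find an integer $L>0$ and a block of three periods whose requirements force the plan from $y+\varepsilon\delta$ to $y+L\mathbf 1+\varepsilon\delta$, where $y=m+tL\mathbf 1$ and $t=0,1,\dots$. The block will cost no more for $\varepsilon=-1$ than for $\varepsilon=0$, and at least $\min_iK_i$ less for $\varepsilon=1$. Repeating it $\lfloor T/3\rfloor$ times, and freezing all items afterwards, proves the claim.

We take $k_0$ so that the facet inequalities of $kP$ have integer coefficients. Every facet normal $g$ satisfies $g\cdot\mathbf 1=0$.

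*Case 1: some facet $g\cdot x\le d$ of $kP$ has at least three nonzero coefficients.* Two of them, say $g_1$ and $g_2$, have the same sign. Put
$$\alpha=|g_1|,\qquad\beta=|g_2|,\qquad L=2(\alpha+\beta),\qquad\delta=(\beta,-\alpha,0,\dots,0).$$
Then $g\cdot\delta=0$. Choose a rational point in the relative interior of the corresponding facet of $P$, and let $m$ be $k$ times this point. For a suitable $k_0$, the point $m$ is integral and all other facet inequalities hold within $\ell_\infty$-distance $2L$ of the line $m+\mathbb R\mathbf 1$. The block is as follows.

1. Item 2 is frozen and $u_1=y_1+\beta$. For $l\ge3$ we require $u_l=y_l+2\alpha$ if $g_1>0$, and $u_l=y_l$ if $g_1<0$.
2. Item 2 is frozen, $u_l=y_l+2\alpha$ for $l\ge3$, and the facet is tight. This forces $u_1=y_1+L+\varepsilon\beta$.
3. Item 1 is frozen, $u_l=y_l+L$ for $l\ge3$, and the facet is tight. This forces $u_2=y_2+L-\varepsilon\alpha$.

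In period 1 the value $g\cdot u$ changes by $(1-\varepsilon)\alpha\beta-2\alpha(\alpha+\beta)$ if $g_1>0$, and by $-(1-\varepsilon)\alpha\beta$ if $g_1<0$. Neither is positive, so all three points lie in $D$. All orders are nonnegative. The setups are the same for all $\varepsilon$, except that item 1 needs none in period 1 when $\varepsilon=1$.

*Case 2: every facet has the form $x_i-x_j\le d_{ij}$.* Then $P$ is a product of polyhedra, one for each connected component of the graph of these pairs $(i,j)$. If every factor had a single minimal face, all facet inequalities would be tight at a common point, and we would be in (a). So some factor has two minimal faces. We freeze the other items at an integer feasible point, and may thus assume that the graph is connected.

The lineality space is then $\mathbb R\mathbf 1$. Modulo this line the polyhedron has two vertices, and hence a bounded edge. The inequalities tight along this edge have rank $n-2$, so their graph has exactly two components, $A$ and $A^c$. The ends of the edge of $kP$ can therefore be represented as $m$ and $m+L\mathbf 1_A$ with $L>0$. For a suitable $k_0$, both $m$ and $L$ are integral and $L\ge2$. Put $\delta=\mathbf 1$ and use the following block.

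1. The items of $A^c$ are frozen, and $u_i=y_i+1$ for $i\in A$.
2. The items of $A^c$ are frozen, and all facets containing $m+L\mathbf 1_A$ are tight.
3. The items of $A$ are frozen, and all facets containing $m$ are tight.

The plan is forced through the points
$$y+\varepsilon\mathbf 1+(1-\varepsilon)\mathbf 1_A,\qquad y+\varepsilon\mathbf 1+L\mathbf 1_A,\qquad y+(L+\varepsilon)\mathbf 1.$$
It is feasible because $0\le1-\varepsilon\le L$. Its cost is $2K(A)+K(A^c)$ for $\varepsilon=0$, at most this for $\varepsilon=-1$, and $K(A)+K(A^c)$ for $\varepsilon=1$. $\square$

**Example 4:** A warehouse that supplies two retailers has the constraint $x_1+x_2\le2x_3$, when the warehouse stock is counted in pairs. This falls under Case 1. A two-stage serial system with a storage limit has the constraints $x_1\le x_2\le x_1+L$ and falls under Case 2. The second domain is an Ameso set, so the linear growth in Property 1 cannot be avoided for general Ameso sets.

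## 3. Applications of Dynamic Ameso($C$)

We first consider a firm that chooses its initial stock $x$ from a set $D'$ at a cost $F(x)$, and then operates optimally. The next theorem shows that this choice can be made as if there were no setup costs, with a loss that does not depend on the horizon.

**Theorem 6.** *Consider a dynamic problem on $D_E$ with setup costs, and let $(D',F)$ be an Ameso($0$) pair with $D'\subseteq D_E$. If $m$ minimizes $F+V^0$ on $D'$, then*
$$F(m)+V(m)\le F(x)+V(x)+B\qquad\text{for all }x\in D'.$$
*The constant $B$ is best possible.*

**Proof.** Fix $x\in D'$. For $N$ a power of two and $0\le l<N$, put
$$m^{l,N}=m+\Big\lfloor\frac{x-m+l\mathbf 1}{N}\Big\rfloor.$$
Then $m^{0,1}=x$, and the two rounded midpoints of $m$ and $m^{l,N}$ are $m^{l,2N}$ and $m^{l+N,2N}$. By induction all these points lie in $D'$, and
$$\sum_l(m^{l,N}-m)=x-m,\qquad\sum_l\big(F(m^{l,N})-F(m)\big)\le F(x)-F(m).$$

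Take $N\ge2$ with $N>2\|x-m\|_\infty$, so that $m^{N/2,N}=m$. Take a generic $z$ at $\ell_\infty$-distance less than $\frac1{2N}$ from $m+(x-m)/N$. Then $m^{l,N}=\lfloor z+\frac{l+1/2}N\mathbf 1\rfloor$ for every $l$. By the minimality of $m$ and Property 3(c),
$$0\le\sum_l\big[(F+V^0)(m^{l,N})-(F+V^0)(m)\big]\le F(x)-F(m)+s\cdot(x-m).$$
Theorem 2 gives $V(m)\le V(x)-s\cdot(x-m)+B$. Adding the two inequalities proves the bound.

For sharpness, take the problem of Theorem 4 with $D'=\{m,m+\mathbf 1\}$ and $F=0$. There $V^0$ vanishes at both points, while $V(m)-V(m+\mathbf 1)=B$. $\square$

We now turn to the knapsack shipping problem of [1], repeated in every period. Goods are sent in packages of several sizes, and the package that is cheapest per unit has capacity $W$ and cost $K$. The least cost of shipping $q$ units lies between $Kq/W$ and $Kq/W+K$, so its gap is at most $K$. By Theorem 1, the value function for one item is Ameso($2K$) for every horizon.

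This does not extend to two items that share packages, even with a single package size and no constraints.

**Theorem 7.** *For every $K>0$ and every integer $W\ge2$, there is a dynamic problem on $\mathbb Z^2$ with $c_v(q)=K\lceil(q_1+q_2)/W\rceil$ whose value function violates (1) for every $C<K(W-1)/4$.*

**Proof.** Put $\Lambda=KW^2(W-1)/2$ and take an integer $N>\Lambda/K$. The tree has a main path $r,v_0,v_0',\dots,v_{N-1},v'_{N-1}$. At each $v_t$ a side path of $W$ nodes branches off, with probability $\frac1{2N}$. The remaining probability stays on the main path, whose nodes therefore have weight at least $\frac12$.

We use Property 2 with the starting points $(-e,0)$, $0\le e\le W(W-1)$, and these requirements:

- item 1 is frozen on the main path, and $u_1\le0$ everywhere;
- $u_2(v_t)=tW+a_t$ with $0\le a_t\le W$, and $u_2(v_t')=(t+1)W$;
- $tW+l\le u_2\le(t+1)W$ at the $l$-th node of the side path at $v_t$.

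Write $c_v(q)=K(q_1+q_2)/W+\psi(q_1+q_2)$, where $\psi(y)=K(\lceil y/W\rceil-y/W)$ is the cost of empty space. The linear part telescopes along paths. At each leaf $v$ we charge $p_v(K/W)(NW-u_i)^+$ for $i=1,2$. These charges and the linear part add up to an affine function of the starting point, which does not affect (1) and which we omit.

There are two further charges, both weighted by $\frac1{2N}$. The first is $KW(u_2-tW-l)^+$ at the $l$-th node of the side path at $v_t$. The second is $\beta(W-a_t)^+$ at $v_t$, where $\beta W=\Lambda-K(W-1)/2\ge0$. Let $J(e,a)\ge0$ be the least unweighted cost of a side path, including both charges, when $a_t=a$.

If $a=W$, nothing needs to be ordered on the side path, and $J(e,W)=\Lambda$. If $a=0$, it is optimal to order one unit of item 2 in each period, because one excess unit costs $KW$ while all the empty space costs only $K(W-1)$. Each of the $e$ available units of item 1 then fills one empty place. Hence
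$$J(e,0)=\beta W+K(W-1)-\frac{Ke}W=\Lambda+\frac{K(W-1)}2-\frac{Ke}W.$$

A choice $0<a_t<W$ costs at least $\frac12\big(\psi(a_t)+\psi(W-a_t)\big)=K/2$ on the main path, whereas $a_t=W$ costs only $\Lambda/(2N)<K/2$ in total. So $a_t\in\{0,W\}$, and these two choices leave no empty space on the main path. The choices for different $t$ do not interact, and therefore
$$V(-e,0)=\tfrac12\min\{\Lambda,\ J(e,0)\}.$$
At $e=0$, $W(W-1)/2$ and $W(W-1)$ this equals $\Lambda/2$, $\Lambda/2$ and $\Lambda/2-K(W-1)/4$ respectively, which proves the claim. $\square$

## 4. Conclusions

We have studied whether the Ameso constant accumulates under dynamic programming, with these results:

1. On an Ameso cone with setup costs it does not accumulate. Its exact worst-case value is $C^*=2B-K(I)$, which is $nK$ for a joint setup cost and $n^2K$ for serial and assembly systems with equal setup costs, cf. **Theorems 3 and 4**.
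2. Among full-dimensional rational polyhedra invariant along $\mathbf 1$, and in a sufficiently fine unit, the translates of these cones are the only domains with a horizon-free bound for positive setup costs, cf. **Theorem 5**.
3. The prices of the problem without setup costs support the true value function up to $B$. Ignoring setup costs in the choice of initial stock loses at most $B$, cf. **Theorems 2 and 6**.
4. For package costs, a bound in terms of the package price alone holds for one item and fails for two, cf. **Theorems 1 and 7**.

The upper bounds hold for arbitrary time-varying data, and the examples use this freedom. We have not determined whether stationary costs and demands admit smaller constants.
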